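# The Size of Explanations in Backward Responsibility Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counterexample shows that a system fails, and backward responsibility identifies the states that have a share in the failure. There may be many such states. This paper asks how many of them are needed for an *explanation*: a set of states that could have prevented the failure, or a set whose behaviour makes it unavoidable. In an arbitrary cooperative game with $k$ relevant players, about $k/2$ may be needed.

We show that far fewer suffice in transition systems with a parity objective and a simple lasso-shaped counterexample. With $k$ responsible states, the worst-case size of a smallest explanation is $\sqrt k$, up to a logarithmic factor, in the optimistic setting. In the pessimistic setting it is $k^{\eta+o(1)}$, where $\eta=1/(2-\gamma)$ and $\gamma$ is the growth exponent of a token game on acyclic graphs. We do not determine $\gamma$ exactly, but prove $\log_3 2\le\gamma\le 9/10$, so that $0.73<\eta<0.91$. Given the responsible states, an explanation of size $O(k^{0.91})$ can be computed in polynomial time.

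## 1 Introduction

When a model checker refutes a specification, its user needs to know where in the model to look. Responsibility values address this need by treating the states as players of a cooperative game. A coalition wins if control over its states suffices to fulfil the specification, and the Shapley value measures the share of each state. Mascle et al. [4] introduced this approach. Baier et al. [2] adapted it to explain a given counterexample to a safety property, with an optimistic and a pessimistic treatment of the states off the counterexample. Baier, Klatt, Klüppelholz, Korn and Lehmann [1] extend this *backward responsibility* to reachability, Büchi and parity objectives. They also give a refinement algorithm that isolates the responsible states.

If thousands of states turn out to be responsible, the user will want a smaller set that accounts for the failure. Two kinds of set do so. A *winning* set could have prevented the failure. A *blocking* set enforces a failure, however well all other states behave. These correspond to contrastive and abductive explanations in explainable AI [6]. Either kind on its own may need all responsible states. We ask whether both can be large at once:

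> If $k$ states are responsible for a counterexample, how small an explanation is guaranteed to exist?

Small coalitions underlie the degree of responsibility of Chockler and Halpern [5], which is compared with the Shapley value in [1, Remark 3.6]. Minimising the set of controlled states has been studied as an optimisation problem [7], and responsibility has been used to guide the search for small explanations [8]. In Boolean function theory, our quantity is the minimum certificate complexity [9].

For optimistic reachability, one state always suffices [1, proof of Proposition 4.2]. For Büchi and parity objectives, and in the pessimistic setting, we know of no earlier bound below the trivial $\lceil k/2\rceil$. That bound holds in every monotone game and is attained by majority voting.

The model for our results is the length–width inequality of Moore and Shannon [10], by which a network has a short path or a small cut. Lemma 5.2 adapts to parity conditions the region-growing technique for directed feedback sets [11, 12]. Our token game resembles baton passing [14], although it involves no randomness. Lemma 4.1 realises in this game the familiar composition of Boolean functions, in particular iterated majority [9, 13]. Lemma 4.3 charges merging costs to disjoint balls, an idea from Steiner tree algorithms [15].

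**Contribution.** Our results concern simple lasso-shaped counterexamples.

- For parity objectives, we show that the worst-case size of a smallest explanation is $k^{1/2+o(1)}$ in the optimistic setting and $k^{1/(2-\gamma)+o(1)}$ in the pessimistic setting. Two colours suffice for the lower bounds. The upper bounds extend to objectives given by deterministic parity automata of bounded size.
- We prove $\log_3 2\le\gamma\le 9/10$. Pessimistic explanations are thus polynomially smaller than $k$, but can be polynomially larger than $\sqrt k$. The exact value of $\gamma$ remains open.
- Given any set of $k$ states that includes the responsible ones, we compute an explanation of size $O(k^{0.91})$ for a parity objective in polynomial time. The algorithm does not solve parity games.

## 2 Preliminaries

We use the setting of [1]. Logarithms are binary unless a base is given.

**Transition systems.** A transition system $\mathcal T=(S,\to,s_{init})$ is a finite directed graph with an initial state, in which every state has a successor. A run $\rho=uv^\omega$ is a *simple lasso* if no state occurs twice in $uv$.

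An objective $\Omega\subseteq S^\omega$ is given by a deterministic parity automaton over $S$ with $q$ states and colours on its transitions. It accepts if the highest colour seen infinitely often is even. Büchi objectives $\square\lozenge F$, co-Büchi objectives $\lozenge\square\neg F$ and parity objectives have $q=1$. Safety and reachability objectives have $q=2$. An *instance* consists of $\mathcal T$, $\Omega$ and a simple lasso $\rho\notin\Omega$.

**Graph games.** A coalition $C\subseteq S$ defines a game between the players Sat and Unsat, starting in $s_{init}$.

- In a state of $C$, Sat chooses the successor.
- A state on $\rho$ outside $C$ moves to its successor on $\rho$. It is *engraved*.
- In all other states, Sat chooses in the *optimistic* setting and Unsat chooses in the *pessimistic* setting.

The coalition is *winning* if Sat can enforce $\Omega$. Strategies may use memory, which makes no difference for the objectives of [1]. Supersets of winning coalitions are winning, and $\varnothing$ is not winning. We use the standard facts that these games are determined and that reachability games have positional winning strategies.

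**Responsibility.** A pair $(C,s)$ is *switching* if $C\cup\{s\}$ is winning and $C$ is not. A state $s$ is *responsible* if it has a switching pair or, equivalently, a positive Shapley value.

## 3 Explanations of a counterexample

**Definition 3.1 (Explanation).** A set $B\subseteq S$ is *blocking* if $S\setminus B$ is not winning. An *explanation* is a set that is winning or blocking.

If no run satisfies $\Omega$, which can be checked in polynomial time, then $\varnothing$ is blocking. We therefore assume that $S$ is winning.

The pessimistic setting is governed by the following game. A token starts at the root of a finite directed acyclic graph (DAG). It moves along edges until it reaches a *terminal*, that is, a vertex without successors. The other vertices are *inner*. Given a set $X$ of vertices, Sat moves the token at vertices in $X$ and Unsat moves it elsewhere.

**Definition 3.2 (Relay exponent).** A *relay* is a rooted DAG. A set $X$ *captures* it if Sat can ensure that the token ends at a terminal belonging to $X$. The *strength* of the relay is the least size of a capturing set. Let $\sigma(n)$ be the largest strength of a relay with at most $n$ vertices, and put
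$$\gamma=\sup_{n\ge2}\frac{\log\sigma(n)}{\log n},\qquad \eta=\frac1{2-\gamma}.$$

**Example 3.3.** A root with two terminal successors is captured exactly by the sets containing at least two of its three vertices. Hence $\sigma(3)\ge2$.

**Theorem 3.4.** We have $\log_3 2\le\gamma\le 9/10$, and therefore $0.73<\eta\le 10/11$.

**Theorem 3.5 (Upper bounds).** Consider an instance whose objective automaton has $q$ states. Let $R\subseteq S$ contain all responsible states, and let $n=q|R|+3$.

(a) In the optimistic setting, an explanation of size $O(\sqrt n\log n)$ exists. It can be computed from the instance and $R$ in polynomial time.

(b) In the pessimistic setting, an explanation of size $O(n^\eta\log^4n)$ exists. One of size $O(n^{10/11}\log^2n)$ can be computed from the instance and $R$ in polynomial time.

For $R$, one may take $S$ or the output of the refinement algorithm of [1].

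**Theorem 3.6 (Lower bounds).** For every $\varepsilon>0$ and all sufficiently large $k$, there are instances with at most $k$ responsible states in which every explanation has size at least

(a) $\lfloor\sqrt k\rfloor$, for Büchi objectives in the optimistic setting;

(b) $k^{\gamma-\varepsilon}$, for reachability and for Büchi objectives in the pessimistic setting;

(c) $k^{\eta-\varepsilon}$, for co-Büchi objectives in the pessimistic setting.

**Table 1.** Worst-case size of a smallest explanation with at most $k$ responsible states.

| Objective | Optimistic | Pessimistic |
|---|---|---|
| Reachability | $1$, by [1] | between $k^{\gamma-o(1)}$ and $k^{\eta+o(1)}$ |
| Büchi | $k^{1/2+o(1)}$ | between $k^{\gamma-o(1)}$ and $k^{\eta+o(1)}$ |
| Parity | $k^{1/2+o(1)}$ | $k^{\eta+o(1)}$ |

In particular, for large $k$, a majority vote among $k$ states is not the cooperative game of any instance with a parity objective. This holds however many auxiliary states without responsibility are allowed.

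The three theorems are proved in Sections 4, 5 and 6.

## 4 Steering in acyclic graphs

In the token game, a set $X$ *steers $u$ to $z$* if Sat can ensure that a token started at $u$ visits $z$. If $X$ steers $u$ to $v$ and $X'$ steers $v$ to $z$, then $X\cup X'$ steers $u$ to $z$.

The *steering cost* of a rooted DAG is the least size of a set that steers the root to some single terminal. Let $f(n)$ be the largest steering cost of a DAG with at most $n$ inner vertices. Clearly $f(n)\le n$.

### 4.1 Relating strength and steering cost

**Lemma 4.1 (Composition).** We have $\sigma(nn')\ge\sigma(n)\sigma(n')$. For every $a>1/\gamma$ there is a constant $c$ such that, for all $\lambda\ge1$, some relay with at most $c\lambda^a$ vertices has strength at least $\lambda$.

*Proof.* Let $G$ and $H$ be relays of strengths $\lambda_G$ and $\lambda_H$. Replace every vertex $v$ of $G$ by a copy $H_v$ of $H$. For every edge $v\to v'$, connect all terminals of $H_v$ to the root of $H_{v'}$.

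Let $|X|<\lambda_G\lambda_H$ and $X'=\{v:|X\cap H_v|\ge\lambda_H\}$. Then $|X'|<\lambda_G$, so Unsat has a strategy against $X'$ in $G$ that ends outside $X'$. In each $H_v$ with $v\notin X'$, Unsat can bring the token to a terminal of $H_v$ outside $X$, and there make the move that this strategy prescribes. The token ends outside $X$, which proves the first claim.

For the second, fix $n\ge2$ and a relay with at most $n$ vertices and strength $\mu\ge n^{1/a}$. Compose it $j$ times, where $j$ is least with $\mu^j\ge\lambda$. The result has at most $n^j\le(\mu\lambda)^a$ vertices. ∎

**Lemma 4.2.** We have $\sigma(n)\le f(n)+1$ and $f(n)=O(n^\gamma\log^2n)$.

*Proof.* A steering set together with its terminal is capturing, which gives the first bound. For the second, we turn DAGs of high steering cost into a strong relay.

*Step 1: $f(n+n')\le f(n)+f(n')$.* Order the inner vertices reachable from the root topologically. Treat all but the first $n$ as terminals, and steer to a single vertex. From there, steer through the remaining ones. Consequently $f(\lceil n/2^i\rceil)\ge f(n)/2^i$.

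*Step 2: two terminals suffice.* Let $f_2(n)$ be defined like $f(n)$, but for DAGs with exactly two terminals. We claim $f(n)\le Lf_2(n)$, where $L=\lceil\log 2n\rceil$.

If an inner vertex has several terminal successors, replace its edges to them by edges to two fresh terminals. A steering set must contain this vertex whenever the token can visit it, so the steering cost does not decrease. We may thus assume that at most $2n$ terminals are reachable.

Split the reachable terminals into two halves and regard each half as one terminal. A set of at most $f_2(n)$ vertices steers the token into one half by a positional strategy. Delete the edges this strategy declines, and repeat. After at most $L$ rounds, only one terminal is reachable.

*Step 3: the relay.* Let $\lambda=f(n)/L$ and $d=\lceil\log n\rceil$. For $0\le i<d$, Steps 1 and 2 give a DAG $G_i$ with two terminals, at most $\lceil n/2^i\rceil$ inner vertices and steering cost at least $\lambda/2^i$. Let $H_d$ be a single vertex. Obtain $H_i$ from $G_i$ by replacing its terminals with two disjoint copies of $H_{i+1}$.

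By downward induction, $H_i$ has strength at least $\lambda/2^i$. This holds for $i=d$ because $\lambda\le n$. For $i<d$, a capturing set either captures both copies of $H_{i+1}$, or fails on one copy and must steer $G_i$ to the other. In both cases it has at least $\lambda/2^i$ elements.

The relay $H_0$ has at most $n(d+4)$ vertices. Hence $f(n)\le L\,(n(d+4))^\gamma$, and the bound follows since $\gamma\le1$. ∎

### 4.2 Steering with sublinearly many vertices

Following a path costs one vertex per step. The next lemma saves by letting the token run freely up to a narrow part of the graph, and paying only to merge its possible positions there.

**Lemma 4.3.** We have $f(n)\le(3n)^{9/10}$. A steering set within this bound can be computed in polynomial time.

*Proof.* We maintain a table of values $\delta(u,z)\in\mathbb N\cup\{\infty\}$. Each finite entry has a *witness*, a set of at most $\delta(u,z)$ vertices that steers $u$ to $z$. Initially $\delta$ is the graph distance. Entries only decrease, and after each change we restore the triangle inequality by taking unions of witnesses.

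Let $\alpha=10/9$ and $\mathrm{Ball}(u,x)=\{z:\delta(u,z)<x\}$. For an integer $K\ge1$, call $(u,K)$ *thin* if $\mathrm{Ball}(u,K)$ contains no terminal and has fewer than $K^\alpha/3$ vertices.

If no pair is thin, let $K$ be the least table entry from the root to a terminal. Then $n\ge K^\alpha/3$, and the witness of this entry proves the lemma. It therefore suffices to lower some entry whenever a thin pair exists. This can happen only polynomially often.

Let $(r,K)$ be thin with $K$ minimal. Its ball contains the first $K$ vertices of any maximal path from $r$. Hence $K<K^\alpha/3$, that is, $K>3^9$. Minimality, applied to $\lceil x\rceil$, gives:

$$\text{for } 0<x\le K-1,\text{ every terminal-free } \mathrm{Ball}(u,x) \text{ has at least } x^\alpha/3 \text{ vertices.}\tag{1}$$

*Choosing a narrow level.* Put
$$D(v)=\delta(r,v),\quad N(x)=|\{v:D(v)\le x\}|,\quad W=\tfrac38K^{1/9},\quad \theta_0=\lceil0.075K\rceil.$$
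Choose an integer $\theta\in[\theta_0,K-1]$ that maximises $N(\theta)-W\theta$. Then $W(\theta-\theta_0)\le N(\theta)<K^\alpha/3$, so $\theta<\theta_0+8K/9$. As $K>3^9$, this gives $\theta+K/32\le K-1$.

Thus no terminal has $D\le\theta+K/32$. The choice of $\theta$ also yields
$$|\{v:\theta<D(v)\le\theta+y\}|\le Wy\qquad(0\le y\le K/32).\tag{2}$$

*Merging.* Let $P=\{v:D(v)\le\theta\}$. We maintain a set $X$ and a list $A$ of vertices outside $P$, with repetitions allowed. The invariant is that Sat, controlling $X$, can force a visit to $A$ from every vertex of $P$.

Initially $X=\varnothing$ and $A$ lists the vertices with $D=\theta+1$. The invariant holds because $P$ contains no terminal and $D$ grows by at most one along an edge. By (2), $|A|\le W$.

Let $h_m=K/m^5$. For $m=|A|,\dots,2$, *step $m$* shortens the list from $m$ to $m-1$ entries. It adds at most one new entry, which will satisfy $D\le\theta+h_m$.

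In step $m$, let $m'=m+\lfloor m/4\rfloor+1$. Call an entry *old* unless it was added in one of the steps $m+1,\dots,m'-1$. There are at least $\lceil3m/4\rceil$ old entries, and all of them satisfy $D\le\theta+h_{m'}$. For initial entries, this uses $m'\le2W\le K^{1/5}$, which gives $h_{m'}\ge1$.

Let $\lambda=h_m-h_{m'}$. The balls of radius $\lambda$ around the old entries lie in $\{D\le\theta+h_m\}$, so (1) applies to them. Suppose that they are disjoint from each other and from $P$. Then (2) gives $\lceil3m/4\rceil\lambda^\alpha/3\le Wh_m$, that is,
$$\lceil3m/4\rceil\; m^{-5/9}\,\bigl(1-(m/m')^5\bigr)^{10/9}\le\tfrac98.$$
For $m=2,3,4,5,6$, the left side exceeds $1.16$, $1.20$, $1.18$, $1.30$ and $1.36$, respectively. For $m\ge7$, it exceeds $0.48\,m^{4/9}>1.13$, since $m/m'<4/5$. This is a contradiction, so one of two cases applies.

- The ball of an old entry $u$ contains some $z\in P$. Add the witness for $(u,z)$ to $X$ and delete the entry $u$. If the token arrives at $u$, Sat steers it to $z$ and starts again. By acyclicity it cannot return to $u$, so the invariant is preserved.
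- The balls of two old entries $u,u'$ share some $z\notin P$. Add both witnesses to $X$ and replace $u,u'$ by $z$. The invariant is preserved, and $D(z)\le\theta+h_m$.

In the end, $A$ consists of one vertex $z\notin P$, and $X$ steers $r$ to $z$. Moreover,
$$|X|\le2K\sum_{m\ge2}m^{-5}<0.074K<\theta<\delta(r,z).$$
We have lowered an entry, using polynomial time. ∎

*Proof of Theorem 3.4.* Example 3.3 gives $\gamma\ge\log_32$. Lemmas 4.1–4.3 give $\sigma(n)^j\le\sigma(n^j)\le(3n^j)^{9/10}+1$ for all $j$. Hence $\sigma(n)\le n^{9/10}$. ∎

## 5 Computing small explanations

### 5.1 Removing states without responsibility

An *arena* is a finite multigraph with coloured edges and a root $r$ without incoming edges. Every vertex has a non-empty set of outgoing *default* edges. The arena is *deterministic* if every vertex has exactly one default edge.

Given a vertex set $X$, Sat chooses any outgoing edge at vertices in $X$, and Unsat chooses a default edge elsewhere. Sat wins if the highest colour seen infinitely often is even. Winning and blocking sets are defined as before.

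States without responsibility can be added to or removed from a coalition without effect (cf. [4, Remark 1]). The next lemma removes them from the system.

**Lemma 5.1.** Given an instance and a set $R$ containing all responsible states, one can compute in polynomial time an arena with at most $q|R|+3$ vertices. Each winning or blocking set of this arena yields an explanation of at most the same size. In the optimistic setting, the arena is deterministic.

*Proof.* In the optimistic setting, states off $\rho$ belong to Sat in any case, so we may assume that $R$ lies on $\rho$. Call a state outside $R$ *frozen*, unless the setting is optimistic and the state is off $\rho$. Obtain $\mathcal T'$ by keeping a single transition of each frozen state, namely the one along $\rho$ if the state is on $\rho$.

Let $C\subseteq R$. If $C$ wins in $\mathcal T$, it wins in $\mathcal T'$, since only Unsat has lost options. If $C$ wins in $\mathcal T'$, then $C\cup(S\setminus R)$ wins in $\mathcal T$. Removing the states of $S\setminus R$ one at a time then shows that $C$ wins in $\mathcal T$.

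Let $Q$ be the state set of the automaton. The arena has the vertices $R\times Q$, a root $r$, and two sinks $\top,\bot$ with default self-loops of colours $0$ and $1$. The edges leaving $(s,p)$ represent the paths of $\mathcal T'$ from $s$ up to their next visit to $R$.

- A finite path gives an edge to the resulting pair, carrying the highest automaton colour along the path.
- A path that never returns to $R$ gives an edge to $\top$ if it is accepted from $p$, and to $\bot$ otherwise.

An edge is default if the first transition of its path is permitted when $s$ is outside the coalition. The root has one default edge, representing $\rho$ up to its first state in $R$. Such a state exists because $R$ is winning. Edges with equal endpoints, colour and status are identified, so graph search in the product with the automaton finds all edges in polynomial time.

Choices between visits to $R$ occur only in the optimistic setting, after a non-default first transition, and they belong to Sat. Hence the optimistic arena is deterministic. In both settings, $C\subseteq R$ is winning exactly if $C\times Q$ wins in the arena. By monotonicity, the projection to $R$ of a winning or blocking set is again winning or blocking. ∎

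### 5.2 Short lassos and small cuts

In a coloured graph, a *cycle* is a closed walk. It is *even* or *odd* according to its highest colour. A *lasso* is a path followed by a cycle, and it has the parity of that cycle.

**Lemma 5.2.** Let $\Gamma$ be a coloured multigraph with $n\ge2$ vertices and a root $r$ without incoming edges. Let $1\le g\le n$ and $t=\lceil 2n\log^2n/g\rceil$. In polynomial time, one can find either

(i) an even lasso from $r$ with at most $3t$ edges, or

(ii) a set $B\not\ni r$ with $|B|\le g$ such that no even cycle is reachable from $r$ in $\Gamma-B$, and every vertex reachable from $r$ in $\Gamma-B$ has distance less than $t$ from $r$ in $\Gamma$.

*Proof.* Some breadth-first layer $\ell\in\{1,\dots,t\}$ around $r$ has at most $n/t\le g/2$ vertices. Put it into $B$, and let $U_0$ be the union of the layers $1,\dots,\ell-1$. Let $\varepsilon=g/(2n\log n)$, so that $(1+\varepsilon)^t\ge2^{\varepsilon t}\ge n$.

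For non-empty $U\subseteq U_0$, we recursively find an even cycle in $\Gamma[U]$ with at most $2t+1$ edges, or at most $\varepsilon|U|\log|U|$ vertices meeting all even cycles of $\Gamma[U]$. For $U=U_0$, this gives (i) or (ii).

If $\Gamma[U]$ has no even cycle, return $\varnothing$. Otherwise choose an even cycle whose highest colour $p$ is maximal, and an edge $x\to y$ of colour $p$ on it. Discard the edges of $\Gamma[U]$ with higher colours, as they lie on no even cycle. In the remaining graph, let $O_i$ contain the vertices at distance at most $i$ from $y$. Let $I_i$ contain those at distance at most $i$ to $x$.

If $O_t$ meets $I_t$, we obtain the short even cycle. Otherwise one of the two sets has at most $|U|/2$ elements. Suppose it is $O_t$, the other case being symmetric. Since $(1+\varepsilon)^t\ge n$, some $i<t$ satisfies $|O_{i+1}\setminus O_i|\le\varepsilon|O_i|$.

Select the vertices of $O_{i+1}\setminus O_i$. Every even cycle avoiding them lies in $O_i$ or in $U\setminus O_{i+1}$, and we recurse on these two sets. The number of selected vertices is at most
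$$\varepsilon|O_i|(1+\log|O_i|)+\varepsilon(|U|-|O_i|)\log|U|\le\varepsilon|U|\log|U|.\qquad∎$$

### 5.3 Trading winning sets against blocking sets

A cut from Lemma 5.2 need not be blocking, because a play can pass through vertices of Unsat. Whenever this is possible, steering provides a cheap shortcut across the cut. We add such shortcuts until a cut is blocking or a short lasso appears.

**Proposition 5.3.** Consider an arena with $n$ vertices. Let $1\le g\le n$ be an integer and let $t$ be as in Lemma 5.2. There is a blocking set of size at most $g$, or a winning set of size at most
$$3t\,(1+f(g))+g.$$
With $(3g)^{9/10}$ in place of $f(g)$, such a set can be computed in polynomial time. For deterministic arenas, both claims hold with the bound $3t$.

*Proof.* Order the colours by their merit for Sat, as in [16]:
$$\dots\prec3\prec1\prec0\prec2\prec4\prec\cdots.$$
A *hop* is a triple $(v,p,z)$ together with a *certificate* of at most $1+f(g)$ vertices. Controlling the certificate, Sat can force the play from $v$ to $z$ along a non-empty path whose highest colour is $\succeq p$. We maintain a graph $\Gamma$ of hops on the vertices of the arena, initially without edges.

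The union of the certificates on an even lasso of $\Gamma$ is winning. To see this, let $p$ be the highest hop colour on its cycle. A hop of colour $p$ is realised with an even highest colour of at least $p$. If a hop of colour $p'$ on the cycle is realised with an odd highest colour $p''$, then $p'$ is odd and $p''\le p'<p$. So the highest colour in every round is even.

Apply Lemma 5.2 to $\Gamma$. In case (i), we have a winning set of the required size. In case (ii), let $Z$ be the set of vertices reachable from $r$ in $\Gamma-B$.

Consider each $v\in Z$ and each arena edge $e\colon v\to u$. Let $G_e$ be the graph explored from $u$ along default edges, where exploration stops at vertices outside $B$. There are two possibilities.

1. *$G_e$ has a cycle.* Choose a lasso from $u$ in $G_e$. It lies entirely in $B$. If it is even, output the union of $B$, $\{v\}$ and the certificates along a shortest $\Gamma$-path from $r$ to $v$. This set is winning and has at most $t(1+f(g))+g$ elements. If the lasso is odd, record it as the *reply* to $e$.

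2. *$G_e$ is acyclic.* It has at most $g$ inner vertices. Hence a set $X$ of at most $f(g)$ vertices steers $u$ to a single vertex $z\notin B$, by a positional strategy. Consider the paths that begin with $e$ and then follow this strategy to $z$. Record as the reply to $e$ one whose highest colour $p$ is $\prec$-least. Then $(v,p,z)$ is a hop with certificate $X\cup\{v\}$.

If this produces a triple that is not yet in $\Gamma$, add it and repeat. There are only polynomially many triples.

Otherwise we claim that $B$ is blocking. Whenever Sat takes an edge $e$ from a vertex of $Z$, Unsat plays the reply to $e$. This is possible because, after $e$, the reply uses only default edges leaving vertices of $B$. A reply of the first kind wins for Unsat. A reply of the second kind realises an edge of $\Gamma-B$ with exactly its colour, and ends in $Z$ again. If all replies are of the second kind, the play follows an infinite path from $r$ in $\Gamma-B$. No even cycle is reachable there, so Unsat wins.

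With Lemma 4.3 in case 2, every step takes polynomial time. The worst path is found by dynamic programming over pairs of a vertex and a colour.

In a deterministic arena, $G_e$ is a single path or lasso, which the play follows without any control. All certificates then have size one, and $B$ can be omitted from the output in case 1. ∎

*Proof of Theorem 3.5.* Apply Proposition 5.3 to the arena of Lemma 5.1, whose number of vertices we may take to be $n$. For (a), let $g=\min(n,\lceil\sqrt n\log n\rceil)$.

For (b), Lemma 4.2 bounds the size of the winning set by $O(g+ng^{\gamma-1}\log^4n)$. Let $g=\lceil n^\eta\rceil$ and note that $1+\eta(\gamma-1)=\eta$. The algorithm achieves $O(g+ng^{-1/10}\log^2n)$, and there we let $g=\lceil n^{10/11}\rceil$. ∎

## 6 Systems without small explanations

### 6.1 Büchi and reachability objectives

*Proof of Theorem 3.6(a).* We enlarge the pairs of states in [1, Figure 5] to groups. Let $m=\lfloor\sqrt k\rfloor$. The run passes through groups $G_1,\dots,G_m$ of $m$ states each and ends in a sink. For $i\ge2$, every state of $G_i$ has a transition to the first state of $G_{i-1}$. Every state of $G_1$ has a transition to the only Büchi state, which is off the run and leads to the first state of $G_m$.

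A cycle through the Büchi state must leave the run in every group, and one state per group suffices for this. So a coalition wins exactly if it meets every group. There are $m^2$ responsible states, and every explanation has at least $m$ states. ∎

The pessimistic constructions use *segments*. A segment of length $\ell$ consists of $\ell$ consecutive states of $\rho$, called *guards*, followed on $\rho$ by a *bad* state. Each guard also has a transition to every state in a given set of *targets*. One controlled guard lets Sat choose any target. If Sat controls no guard, the play reaches the bad state.

*Proof of Theorem 3.6(b).* Let $\rho$ be a single segment of length $\lambda$ whose bad state is absorbing. Its target is the root of a relay of strength at least $\lambda$. Each terminal of the relay has transitions to the bad state and to an absorbing good state. The objective is to visit the good state, once or infinitely often.

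If Sat controls fewer than $\lambda$ states, Unsat can reach a terminal of its own in the relay and move to the bad state. If Sat controls all but fewer than $\lambda$ states, then Sat controls a guard, and the same argument applies with the players exchanged. So every explanation has at least $\lambda$ states. By Lemma 4.1, the system needs only $O(\lambda^a)$ states for any fixed $a>1/\gamma$. ∎

### 6.2 Co-Büchi objectives

Engraving makes segments asymmetric: Sat can choose among the targets, but Unsat never can. Alternating segments with relays exploits this to raise the exponent from $\gamma$ to $\eta$.

*Proof of Theorem 3.6(c).* Fix $a>1/\gamma$ and an integer $x\ge2$. Let $m=\lceil x^a\rceil$ and $y=m-x+1$. We take $x$ large enough that $y\ge x$.

We build units $U_j$, each with an entry state and an exit to a state outside the unit. Starting from the entry, they satisfy:

- **(W)** If Sat controls fewer than $x^j$ states of $U_j$, Unsat can force a bad state before the exit.
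- **(B)** If Sat controls all but fewer than $y^j$ states of $U_j$, Sat can force the exit without visiting a bad state.

The unit $U_0$ is a segment of length one whose target is the exit. It satisfies both properties. The unit $U_{j+1}$ consists of

- $m$ copies of $U_j$ with a common exit;
- for each set $J$ of $y$ copies, a segment of length $y^{j+1}$ whose targets are the entries of the copies in $J$;
- a relay of strength at least $x^{j+1}$, off the run, in which every terminal has transitions to the first guards of all these segments.

Its entry is the root of the relay.

For (W), at most $x-1$ copies contain $x^j$ or more states of Sat. Let $J$ consist of $y$ other copies. Unsat brings the play to a terminal of the relay that Sat does not control, and moves to the segment of $J$. The play then reaches a bad state or enters a copy in $J$, where induction applies.

For (B), the play reaches the segment of some set $J$, and Sat controls one of its guards. Among the $y$ copies in $J$, one has fewer than $y^j$ states outside Sat's control. Sat enters this copy and continues by induction.

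By Lemma 4.1, the number $n_j$ of states of $U_j$ satisfies
$$n_{j+1}\le mn_j+c\,x^{a(j+1)}+2^m(y^{j+1}+1).$$
Hence $n_j=O(jm^j)$ for fixed $a$ and $x$.

*The system.* Chain $\lceil(y/x)^j\rceil$ copies of $U_j$, with each exit leading to the next entry. In front, place a segment of length $y^j$ whose target is the first entry. Its first guard is $s_{init}$, and the last exit leads back to $s_{init}$.

The run $\rho$ starts with this segment and then traverses all other segments in some order. The only transition of each bad state leads to the next segment, and the last bad state has a self-loop. Thus $\rho$ is a simple lasso that violates $\lozenge\square\neg F$, where $F$ is the set of bad states.

A set of fewer than $y^j$ states is not blocking. Controlling its complement, Sat leaves the initial segment and, by (B), traverses the chain without visiting $F$. This can be repeated forever.

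A set $C$ of fewer than $y^j$ states is not winning. Some copy in the chain contains fewer than $x^j$ states of $C$, and Unsat applies (W) at each visit to its entry. After deleting $F$ and the transitions into $s_{init}$, the system is acyclic. A play that eventually avoids $F$ would therefore complete a round from $s_{init}$ to $s_{init}$ without visiting $F$. Such a round traverses the chosen copy from entry to exit, contradicting (W).

Every explanation thus has at least $y^j$ states, while the system has $O(j(my/x)^j)$ states. Taking the largest $j$ for which this bound is at most $k$ gives the lower bound $k^{\beta-o(1)}$, where
$$\beta=\frac{\log y}{\log(my/x)}.$$
As $x\to\infty$, $\beta$ tends to $a/(2a-1)$. This in turn tends to $1/(2-\gamma)$ as $a\to1/\gamma$. ∎

**Remark 6.1.** The same system gives the bound $k^{\eta-\varepsilon}$ for the safety objective $\square\neg F$, provided that the counterexample may continue through bad states, as the definitions of [1] allow. If bad states must be absorbing, as in [3], the construction for part (b) still gives $k^{\gamma-\varepsilon}$.

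## 7 Conclusion

For parity objectives, every simple lasso-shaped counterexample has an explanation that is polynomially smaller than the number $k$ of responsible states. The worst case is $\sqrt k$ up to a logarithmic factor in the optimistic setting, and $k^{1/(2-\gamma)+o(1)}$ in the pessimistic setting. Once the responsible states are known, an explanation of size $O(k^{0.91})$ can be found in polynomial time.

Two questions remain open. The first is the value of $\gamma$. We know of no relay that beats iterated majority of three, and if none exists, then $\eta=\log3/\log(9/2)\approx0.7304$. The second is where between $\gamma$ and $\eta$ the pessimistic exponents for reachability and Büchi objectives lie.
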